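# Sharp Pilot Sizes for Choosing a Source in Linearized Transfer of Individual Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how much target data is needed to choose a source model for Individual Treatment Effect (ITE) estimation. One of $K$ candidates will be fine-tuned on $N$ target subjects by one pass of constant-step stochastic gradient descent on its linearization. The choice must be made beforehand, from a pilot of $u$ subjects of whom only $n\le N$ have a recorded outcome. We assume bounded outcomes, source predictions and features, known propensities with overlap, sub-Gaussian predictions of the average fine-tuned model, and $\log_2K\le n^{1/10}$. We prove that the minimax regret in ITE error vanishes if and only if
$$N=o\Big(u\log\Big(1+\frac{n^2}{u\log K}\Big)\Big).$$
The result holds in every dimension, and all candidates may be misspecified. In particular, with $N$ covariate records, order $\sqrt{N\log K}$ outcomes are necessary and sufficient for a fixed small regret. The upper bound comes from an explicit task affinity computed from factual data.

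## 1 Introduction

Measuring the outcome of a treatment is usually far more expensive than recording who could receive it. Transfer learning can reduce this expense by starting from a model trained on a related task. An investigator with many such models must then decide which to use, and would like to know before paying for the full study.

Aloui, Dong, Le and Tarokh [1] address this decision with the Causal Inference Task Affinity (CITA), a distance between Fisher information matrices that is minimized over treatment labelings. They fine-tune the closest source and report large savings in data. Their bounds concern a fixed model applied to the target. They leave open whether an affinity can identify the source that will have the smallest ITE error *after* fine-tuning, and how much data this takes.

The problem has three difficulties. The ITE error involves unobserved outcomes. The best source at the pilot's size need not be the best at the study's size. Finally, the forecasts must be accurate for all candidates at once.

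We solve the problem for linearized, one-pass, constant-step fine-tuning, under Assumptions A1–A3 of Section 3 and for $n\le N$ and $\log_2K\le n^{1/10}$. Our contributions are as follows.

1. We prove that every selection rule has regret bounded away from zero once $N$ reaches the order of $H\asymp u\log(1+n^2/(u\log K))$.
2. We construct an affinity that forecasts all $K$ fine-tuned ITE errors, up to a common offset, whenever $N=o(H)$. When $N$ exceeds a constant multiple of $\min(u,n^2/\log K)$, the minimax regret lies between $ce^{-CH/N}$ and $Ce^{-cH/N}$.
3. These bounds give the trade-off between outcomes, covariates and library size. With $u=n$, a fixed small regret takes order $N/\log N$ outcomes for every permitted $K$. With $u\ge N$, it takes order $\sqrt{N\log K}$.

## 2 Related Work

Choosing a pretrained model before fine-tuning has been studied empirically [2, 3], and our regret is similar to that of [2]. Hanneke and Kpotufe [4] analyze the choice between sources in classification. Causal Q-aggregation [5] selects among ITE models that are already trained. In our problem, the models being compared depend on data that have not yet been collected.

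The closest statistical work is that of Kong and Valiant [6], which builds on [7]. They estimate the error of the best linear predictor in dimension $d$ from $O(\sqrt d)$ labels, when the covariance is known or is learned from order $d$ unlabeled sub-Gaussian points. They also give sublinear rates for unknown covariance, for designs with independent components. The work [8] treats optimal policy values, and [9] studies forecasts from a pilot, including the instability of ridge learning curves. Our target is the error of a given algorithm at a finite sample size. We obtain its sharp joint dependence on outcomes, covariates and candidates, with no dependence on dimension.

The horizon $n\log n$ is known for predicting unseen species [10, 11]. Our use of analytic continuation and moment-matched priors follows that literature [12, 13]. Dereziński and Dong [14] use complex analysis to bound the last iterate of noiseless stochastic gradient descent (SGD), and Lemma 5.1 is related in spirit. We also use extrapolation in the step size [15], progressive validation [16], the energy bound for least mean squares [17], the Golden–Thompson method [18], and analytic de-Poissonization [19].

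## 3 Mathematical Background

### 3.1 Causal Inference

A target subject has covariates $X$, a treatment $A\in\{0,1\}$, potential outcomes $Y_0,Y_1$, and factual outcome $Y=Y_A$. We assume that $(Y_0,Y_1)$ is independent of $A$ given $X$, and write $\pi_a(x)=\mathbb P(A=a\mid X=x)$.

**Definition 3.1 (ITE and PEHE).** The ITE is $\tau(x)=\mathbb E[Y_1-Y_0\mid X=x]$. The ITE error of an outcome model $f$ is
$$\varepsilon_{PEHE}(f)=\mathbb E\big(f(X,1)-f(X,0)-\tau(X)\big)^2 .$$

The pseudo-outcome $\tilde Y=(2A-1)Y/\pi_A(X)$ has conditional mean $\tau(X)$. Let $\sigma^2=\mathbb E(\tilde Y-\tau(X))^2$.

### 3.2 Fine-Tuning for ITE Estimation

A *candidate* consists of an outcome model $f_k(x,a)$ and a feature map $\phi_k(x,a)\in\mathbb R^{d_k}$. For a network, $\phi_k$ is the gradient with respect to the trainable weights. The linearization is exact when only linear output heads are trained. To obtain the label invariance of CITA, one lists each source under both treatment labelings.

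Fine-tuning starts from $w_0=0$ and runs SGD on the factual squared loss, using independent target subjects:
$$w_t=w_{t-1}+\big(Y^{(t)}-f_k(X_t,A_t)-\langle\phi_k(X_t,A_t),w_{t-1}\rangle\big)\,\phi_k(X_t,A_t).$$
A smaller constant learning rate can be absorbed into $\phi_k$. The quantity of interest is
$$\mathcal E_k(N)=\mathbb E\,\varepsilon_{PEHE}\big(f_k+\langle\phi_k,w_N\rangle\big).$$

Fix $\eta\in(0,1/2]$ and $\kappa\ge1$, and write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. We assume the following.

- **A1.** $|Y|\le1$, $|f_k|\le1$ and $\|\phi_k\|\le1$.
- **A2.** The propensities are known, and $\pi_a\ge\eta$.
- **A3.** For each candidate, $\|\langle\phi_k(X,a),\mathbb Ew_t\rangle\|_p\le\kappa\sqrt p$ for all $a$, $t\le N$ and $p\ge2$.

A3 holds if the average fine-tuned model makes bounded predictions. It also holds for sub-Gaussian features with arbitrary second moments, because $\mathbb E\langle\phi_k(X,A),\mathbb Ew_t\rangle^2\le4$.

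**Definition 3.2 (Pilot regret).** A pilot consists of $u$ independent target pairs $(X,A)$, together with the outcomes of the first $n$. A rule $\hat k$ sees the pilot, the candidates, the propensities and $N$. The minimax regret is
$$\mathrm{Reg}=\inf_{\hat k}\ \sup\Big(\mathbb E\,\mathcal E_{\hat k}(N)-\min_k\mathcal E_k(N)\Big),$$
where the supremum is over all targets and libraries of $K$ candidates satisfying A1–A3.

Since the propensities are known, the treatments of subjects without outcomes can be simulated. Only their covariates are needed.

## 4 Theoretical Framework

Throughout, $K\ge2$, $\ell=\lfloor\log_2K\rfloor\le n^{1/10}$ and $n\le\min(u,N)$. Positive constants $c,C,C_0$ depend at most on $\eta$ and $\kappa$. Define
$$H=u\log\Big(1+\frac{n^2}{\ell u}\Big),\qquad \bar u=\min\Big(u,\frac{n^2}{\ell}\Big).$$
Replacing $u$ by $\bar u$ multiplies $H$ by a factor in $[\log 2,1]$.

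### 4.1 The Challenge of Source Selection

**Theorem 4.1.** *We have $\mathrm{Reg}\ge c\min(1,\ell N/n^2)$. If $N\ge C_0\bar u$, then also $\mathrm{Reg}\ge ce^{-CH/N}$. Both bounds hold already for randomized trials with $\pi_a\equiv1/2$.*

The targets used for the first bound all give each candidate the same Fisher matrix for the squared loss, under either labeling. On this family, even the population value of CITA carries no information about the best source.

A3 cannot simply be dropped. Let $X\in\{0,1\}$ and $Y=(2A-1)(1-X)$. Take $f_1=0$, $\phi_1(0,a)=(2a-1)/\sqrt N$ and $\phi_1(1,a)=2a-1$.

- If $\mathbb P(X=1)=0$, then $\mathcal E_1/4=(1-1/N)^{2N}\le e^{-2}$.
- If $\mathbb P(X=1)=1/N\le 1/2$, then $\mathcal E_1/4\ge\min_v\{(1-1/N)(1-v)^2+v^2\}\ge1/3$.

The candidate $f_2=a-1/2$, $\phi_2=0$ has $\mathcal E_2/4=1/4$ in both cases. The two pilots are within total variation $u/N$. Without A3, the regret is therefore bounded below as soon as $N\ge2u$.

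### 4.2 Matching Learning Bounds

**Theorem 4.2.** *Assume A1–A3. Let $L=\lfloor\min(\bar u,N)\rfloor$ and $\delta=(\ell L/n^2)^{1/20}$. With probability at least $1-C\delta$, the scores of Algorithm 1 satisfy*
$$\max_k\big|\hat{\mathcal E}_k-\sigma^2-\mathcal E_k(N)\big|\le C\delta^{cL/N}.$$
*Its regret is at most $Ce^{-cH/N}$ if $N\ge\bar u$, and at most $C(N/H)^c$ if $N<\bar u$.*

*If $\tilde Y$ is replaced by any fixed function of $(X,A,Y)$ with $|\tilde Y|\le1/\eta$ and $\|\mathbb E[\tilde Y\mid X]-\tau(X)\|_2\le\beta$, these regret bounds increase by at most $C\beta$.*

The last statement allows propensities estimated on separate data, provided the pilot's treatments are observed.

**Theorem 4.3 (Horizon of Source Selection).** *Fix $\eta$ and $\kappa$. Along any sequence with $n\le\min(u,N)$ and $1\le\ell\le n^{1/10}$,*
$$\mathrm{Reg}\to0\quad\Longleftrightarrow\quad N/H\to0 .$$
*Moreover, $ce^{-CH/N}\le\mathrm{Reg}\le Ce^{-cH/N}$ whenever $N\ge C_0\bar u$.*

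The usual way to handle $K$ candidates is to split the pilot into order $\ell$ parts and take medians. Applied to the two-candidate bound, this gives only the horizon $H/\ell$. Lemmas 5.3 and 5.4 avoid that loss.

## 5 Task-Aware Selection from a Pilot

### 5.1 The Risk Surface

Fix a candidate and omit its index. Set
$$g=\phi(X,A),\qquad y=\tfrac12\big(Y-f(X,A)\big),$$
$$q=\eta\big(\phi(X,1)-\phi(X,0)\big),\qquad z=\tfrac\eta2\big(\tilde Y-f(X,1)+f(X,0)\big).$$
The vectors $g$ and $q$ do not involve the outcome. A1 and A2 give
$$\|g\|,\|q\|,|y|,|z|\le1,\qquad \mathbb Eqq^\top\preceq\Sigma:=\mathbb Egg^\top. \tag{1}$$
From now on, $w_t$ denotes SGD on these variables with step size $\gamma\in(0,1]$:
$$w_t=w_{t-1}+\gamma(y_t-g_t^\top w_{t-1})g_t,\qquad r_t(\gamma)=\mathbb E(z-q^\top w_t)^2 .$$
Here $(q,z)$ comes from a fresh subject. For $\gamma=1$ the iterates are half those of Section 3.2, so
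$$r_N(1)=\tfrac{\eta^2}{4}\big(\mathcal E(N)+\sigma^2\big). \tag{2}$$
Write $\mathrm{poi}(j;\lambda)=e^{-\lambda}\lambda^j/j!$ and $s_j(\gamma)=\sum_{i<j}r_i(\gamma)$. Define
$$R(t,\gamma)=\sum_j\mathrm{poi}(j;t/\gamma)\,r_j(\gamma),\qquad G(t,\gamma)=\int_0^tR(v,\gamma)\,dv=\gamma\sum_j\mathrm{poi}(j;t/\gamma)\,s_j(\gamma).$$

**Lemma 5.1.** *$R$ extends to an entire function of $(t,\gamma)$. If $\operatorname{Re}t>0$, $\theta=\arg t$ and $|\gamma|\le\frac32\cos\theta$, then*
$$|R(t,\gamma)|\le\frac C{\cos\theta},\qquad|\partial_tR(t,\gamma)|\le\frac C{|t|\cos^2\theta}.$$
*Also $|r_N(1)-R(N,1)|\le C/\sqrt N$, and $r_j(\gamma)\le C$ for all $j$ and $\gamma\in(0,1]$.*

This lets us predict a long run from short runs at several step sizes.

**Lemma 5.2.** *Let $L\le N$ and $J\ge1$ be integers. There are explicit points $t_1,\dots,t_J\in[L/24,L/8]$, step sizes $\gamma_1,\dots,\gamma_{6J}\in[1/4,1/2]$ and real weights $c_{ij}$, depending only on $(L,N,J)$, such that $\sum|c_{ij}|\le e^{18J}$ and*
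$$\Big|R(N,1)-\sum_{i,j}c_{ij}R(t_j,\gamma_i)\Big|\le Ce^{-JL/(24N)}.$$

### 5.2 Measuring Short Runs with Few Outcomes

Consider a stream of $L\le N$ subjects. Let $U_t=I-\gamma g_tg_t^\top$, and define $L\times L$ matrices
$$P_{ti}=\gamma\,q_t^\top U_{t-1}\cdots U_{i+1}g_i\,\mathbf 1\{i<t\},\qquad W=\operatorname{diag}(z)-P\operatorname{diag}(y).$$
Then $(W\mathbf 1)_t=z_t-q_t^\top w_{t-1}$. Let $W_j$ consist of the first $j$ rows of $W$, and put $Q_j=W_j^\top W_j$. The cumulative validation loss $S_j=\mathbf 1^\top Q_j\mathbf 1$ has mean $s_j(\gamma)$.

The matrix $P$ requires no outcomes. Hence **entry $(t,i)$ of $Q_j$ requires only the outcomes of subjects $t$ and $i$.**

**Lemma 5.3.** *For $p\ge\max(2,\log L)$ and each $j\le L$, with probability at least $1-3e^{-p}$,*
$$\|Q_j\|\le Cp,\qquad\|Q_j\|_F^2\le C(L+p^{7/2}\sqrt L),\qquad|S_j-s_j(\gamma)|\le Cp^{9/2}\sqrt L .$$

**Lemma 5.4.** *Let $B$ be a positive multiple of 4 with $64B\le n\le L$. There is a random set of marked positions in $\{1,\dots,L\}$, of size at most $n$ except with probability $e^{-n/12}$, with the following property. For each fixed symmetric $Q$, an estimator $\hat\mu(Q)$ that reads only entries between marked positions satisfies*
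$$\Big(\hat\mu(Q)-\frac{\mathbf 1^\top Q\mathbf 1}{L}\Big)^2\le C\Big(\frac{B\|Q\|_F^2}{n^2}+\frac{B^2\|Q\|^2}{n}\Big)$$
*with probability at least $1-2e^{-B/32}$.*

### 5.3 The Forecast Affinity

**Algorithm 1.** Take $L$ and $\delta$ from Theorem 4.2, and set
$$J=1+\lfloor\log(1/\delta)/38\rfloor,\qquad \omega=e^{-19J},\qquad B=96\lceil\ell+\log(1/\delta)\rceil .$$

1. Draw the marked positions. Arrange $L$ pilot subjects in a stream so that every marked position has an outcome. If $64B>n$ or more than $n$ positions are marked, return any candidate.
2. For each candidate, each $\gamma_i$ and each multiple $j\le L$ of $\lceil\delta L\rceil$, set $\hat s_j(\gamma_i)=L\hat\mu(Q_j)$. For other $j\le L$, use the value at the preceding multiple.
3. Set $\hat G(t,\gamma)=\gamma\sum_{j\le L}\mathrm{poi}(j;t/\gamma)\hat s_j(\gamma)$, and give the candidate the score
$$\hat{\mathcal E}_k=\frac4{\eta^2}\sum_{i,j}c_{ij}\,\frac{\hat G(t_j,\gamma_i)-\hat G((1-\omega)t_j,\gamma_i)}{\omega t_j}.$$
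4. Return the candidate with the smallest score.

The number of arithmetic operations is polynomial in $K$, $u$ and the dimensions $d_k$.

## 6 Conclusion

Under A1–A3 and $\log_2 K\le n^{1/10}$, we found the pilot size needed to choose a source for linearized one-pass ITE fine-tuning. Covariate records can reduce the number of outcomes from order $N/\log N$ to order $\sqrt{N\log K}$.

The constants in Algorithm 1 are large, and we make no claim about its practical performance. The exponent $1/10$ has not been optimized. Multi-pass training and fine-tuning that changes the features are outside our results.

## References

1. A. Aloui, J. Dong, C. P. Le, V. Tarokh. Transfer learning for individual treatment effect estimation. UAI 2023; arXiv:2210.00380.
2. C. Renggli et al. Which model to transfer? Finding the needle in the growing haystack. arXiv:2010.06402.
3. D. Bolya, R. Mittapalli, J. Hoffman. Scalable diverse model selection for accessible transfer learning. arXiv:2111.06977.
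4. S. Hanneke, S. Kpotufe. On the value of target data in transfer learning. arXiv:2002.04747.
5. H. Lan, V. Syrgkanis. Causal Q-aggregation for CATE model selection. AISTATS 2024.
6. W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. arXiv:1805.01626.
7. L. Dicker. Variance estimation in high-dimensional linear models. *Biometrika*, 2014.
8. W. Kong, E. Brunskill, G. Valiant. Sublinear optimal policy value estimation in contextual bandits. AISTATS 2020.
9. *How much is left to learn? Predicting model accuracy beyond the learning curve.* arXiv:2612.50236.
10. I. J. Good, G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 1956.
11. A. Orlitsky, A. T. Suresh, Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.
12. Y. Polyanskiy, Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
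13. Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.
14. M. Dereziński, X. Dong. How AI settled the complexity of the oldest SGD algorithm. arXiv:2606.29593.
15. A. Dieuleveut, A. Durmus, F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.*, 2020.
16. A. Blum, A. Kalai, J. Langford. Beating the hold-out. COLT 1999.
17. B. Hassibi, A. H. Sayed, T. Kailath. $H^\infty$ optimality of the LMS algorithm. *IEEE Trans. Signal Process.*, 1996.
18. R. Ahlswede, A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inf. Theory*, 2002.
19. P. Jacquet, W. Szpankowski. Analytical depoissonization and its applications. *Theoret. Comput. Sci.*, 1998.
20. D. L. Burkholder. Sharp inequalities for martingales and stochastic integrals. *Astérisque*, 1988.

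# Appendix: Proofs of Theorems

## A. The Lower Bound

**Proof of Theorem 4.1.** The covariate takes finitely many values, called symbols, which are grouped into $\ell$ strata. Symbol $x$ has probability $p_x$. The treatment is an independent fair coin, and $Y=(2A-1)\xi$ with $\xi\in\{\pm1\}$. Each symbol has one of two types.

- For type $\varsigma_x=+1$, the sign $\xi$ is drawn afresh for every subject.
- For type $\varsigma_x=-1$, it is a fixed sign attached to $x$. The prior draws these signs independently and uniformly.

For $v\in\{0,1\}^\ell$, let $f_v=0$ and $\phi_v(x,a)=(2a-1)v_{s(x)}\mathbf e_x$, where $s(x)$ is the stratum of $x$. Add duplicates to obtain $K$ candidates. In a stratum with $v_s=1$, SGD stores the last value of $\xi$ seen at each symbol. Thus A1–A3 hold, and
$$\mathcal E_v(N)-\mathcal E_0(N)=4\sum_sv_s\Delta_s,\qquad\Delta_s=\sum_{x\in s}\varsigma_xp_x\big(1-(1-p_x)^N\big).$$

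We draw the strata independently, each according to its own fair sign $\chi_s$. Suppose that for each $s$:

(i) the laws of the pilot given $\chi_s=1$ and given $\chi_s=-1$ are within total variation $1/2$;

(ii) $\chi_s\Delta_s\ge\Delta_*/\ell$ with probability at least $7/8$.

Read $\hat v_s=1$ as the guess $\chi_s=-1$. By (i), the guess is wrong with probability at least $1/4$. By (ii), stratum $s$ then contributes regret at least $4\Delta_*/\ell$ with probability at least $1/8$. Hence $\mathrm{Reg}\ge\Delta_*/2$.

*First bound.* Give each stratum $D=\lfloor\min(N/\ell,N^2/n^2)\rfloor\ge1$ symbols, each of probability $1/N$ and type $\chi_s$. Put the remaining mass on an extra symbol with zero outcome and zero features.

The two laws in (i) agree unless two subjects with outcomes share a symbol of stratum $s$. This has probability at most $n^2D/(2N^2)\le1/2$. Condition (ii) holds with $\Delta_*=(1-1/e)\ell D/N$, which proves the first bound.

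*Second bound.* If $u>n^2/\ell$, or if $n$ is bounded, the second bound follows from the first. So assume that $u\le n^2/\ell$, that $N\ge C_0u$, and that $n$ is large. Set
$$m=\lceil\log_2(n^2/(\ell u))\rceil+8,\qquad a^2=1+400mu/N .$$
For $|j|\le m$, put
$$\lambda_j=1+j^2/a^2,\qquad b_j=\binom{2m}{m+j}\Big/\binom{2m}m,\qquad Z=\sum_jb_j\lambda_j^{-2}\ge1 .$$
Each symbol of stratum $s$ independently draws a class $j$ with probability $b_j/(Z\lambda_j^2)$. It receives weight $\lambda(x)=\lambda_j$ and type $(-1)^j\chi_s$. Use $D=\lceil N/(\ell\,\mathbb E\lambda)\rceil\le2N/\ell$ symbols per stratum, and set
$$\Omega=\frac\ell N\sum_{x\in s}\lambda(x),\qquad p_x=\frac{\lambda(x)}{N\Omega}.$$
Each stratum has mass $1/\ell$. Since $\mathbb E\lambda\le\mathbb E\lambda^2\le2m+1$, we have $\mathbb E(\Omega-1)^2=O(n^{-0.9}\log n)$.

*Separation.* Let
$$\tilde\Delta=\frac\ell N\sum_{x\in s}(-1)^{j(x)}\lambda(x)\big(1-e^{-\lambda(x)}\big).$$
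The function $\lambda(1-e^{-\lambda})$ is 2-Lipschitz, and $|(1-p)^N-e^{-Np}|\le1/N$. Therefore
$$|\ell\chi_s\Delta_s-\tilde\Delta|\le2|\Omega-1|+1/N.$$
Also $\operatorname{Var}\tilde\Delta=O(n^{-0.9}\log n)$.

The function $\sum_j(-1)^jb_je^{\mathrm ij\theta}=(2-2\cos\theta)^m/\binom{2m}m$ is nonnegative and has integral $2\pi$ over $[-\pi,\pi]$. Integrate it against the $\mathcal N(0,2h)$ density, and bound that density below on $[-\pi,\pi]$. This gives
$$\sum_j(-1)^jb_je^{-hj^2}\ge\sqrt{\pi/h}\,e^{-\pi^2/(4h)}\qquad(h>0).$$
Since $Z\,\mathbb E\lambda=\sum_jb_j/\lambda_j\le1+\pi a$, we obtain
$$\mathbb E\tilde\Delta\ge\frac1{1+\pi a}\int_0^1e^{-v}\sum_j(-1)^jb_je^{-vj^2/a^2}\,dv\ge ce^{-5a^2},$$
where the last step keeps only $v\in[1/2,1]$.

Because $m\le\log_2n+9$, the right side is at least a constant times $n^{-1/4}$ when $C_0$ is large. By Chebyshev's inequality, (ii) holds with $\Delta_*=ce^{-5a^2}/2$. Moreover, $a^2\le1+CH/N$.

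*Indistinguishability.* Consider an experiment on stratum $s$ in which symbol $x$ yields $\mathrm{Poi}(4n\lambda(x)/N)$ draws with $\xi$ observed and $\mathrm{Poi}(4u\lambda(x)/N)$ draws with $\xi$ hidden.

A pilot can be simulated from this experiment. Generate the subjects' strata, their treatments and all data outside $s$. Then fill stratum $s$ with the Poisson draws in random order. These draws run out with probability $o(1)$, since $\Omega\to1$ and $n/\ell\to\infty$. It therefore suffices to bound the total variation in the Poisson experiment by $1/4$.

A symbol of class $j$ has $\mathrm{Poi}(\nu_j)$ draws in total, where
$$\nu_j=4(n+u)\lambda_j/N\le 8/C_0+m/50\le m/25 .$$
Each draw is observed with probability $\rho=n/(n+u)$. Given $i$ draws, the two types have the same law unless at least two draws are observed, which has probability at most $\binom i2\rho^2$. The total variation for one symbol is thus at most
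$$\sum_i\binom i2\rho^2\Big|\sum_j\frac{(-1)^jb_j}{Z\lambda_j^2}\mathrm{poi}(i;\nu_j)\Big|=\frac{8n^2}{N^2Z}\sum_i\Big|\sum_j(-1)^jb_j\,\mathrm{poi}(i;\nu_j)\Big| .$$
The weights $(-1)^jb_j$ annihilate polynomials in $j$ of degree below $2m$. They therefore annihilate $\nu_j^r$ for $r<m$. Expanding the Poisson probabilities in powers of $\nu_j$ bounds the last sum over $i$ by
$$(2m+1)\sum_{r\ge m}\frac{(2m/25)^r}{r!}\le(2m+1)\sum_{r\ge m}4^{-r}\le4\cdot2^{-m}.$$
Summing over the $D$ independent symbols gives at most $64\cdot2^{-m}n^2/(\ell N)\le1/4$. This proves (i). ∎

## B. Extrapolation

**Proof of Lemma 5.1.** One SGD step acts linearly on $(1,\mathbb Ew,\mathbb Eww^\top)$, through an operator $\mathcal T_\gamma$. The Poisson mixture $(1,m(t),M(t))$ of these moments evolves with generator $(\mathcal T_\gamma-I)/\gamma$, which is affine in $\gamma$. Hence $m$, $M$ and $R$ are entire.

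With $b=\mathbb Eyg$ and $V=M-mm^\top$, the equations are
$$m'=b-\Sigma m,\qquad V'=-\Sigma V-V\Sigma+\gamma\,\mathbb E\big[\big((y-g^\top m)^2+g^\top Vg\big)gg^\top\big],$$
with zero initial values, and
$$R=\mathbb E(z-q^\top m)^2+\mathbb E\,q^\top Vq .$$

Let $\operatorname{Re}t>0$. We have $m(t)=\Sigma^+(I-e^{-t\Sigma})b$ and $b^\top\Sigma^+b\le\mathbb Ey^2\le1$, so $m^*\Sigma m\le4$. By (1), both $\mathbb E|y-g^\top m|^2$ and $\mathbb E|z-q^\top m|^2$ are at most 9.

Let $\psi$ be an independent copy of $g$ or of $q$. For fixed $g$,
$$\int_0^\infty\mathbb E_\psi\big|\psi^\top e^{-ve^{\mathrm i\theta}\Sigma}g\big|^2dv\le\int_0^\infty g^\top\Sigma e^{-2v\cos\theta\,\Sigma}g\,dv\le\frac1{2\cos\theta}.$$
Put $I_\psi=\int_0^{|t|}\mathbb E|\psi^\top V(ve^{\mathrm i\theta})\psi|\,dv$. Duhamel's formula along the ray, followed by Fubini's theorem, gives
$$I_\psi\le\frac{|\gamma|}{2\cos\theta}\,(9|t|+I_g).$$
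If $|\gamma|\le\frac95\cos\theta$, it follows that $I_g,I_q\le81|t|$. Hence $|G(t,\gamma)|\le90|t|$.

Now let $|\gamma|\le\frac32\cos\theta$. On the disc of radius $(\operatorname{Re}t)/12$ about $t$, the cosine of the argument is at least $\frac{11}{13}\cos\theta$. Since $\frac95\cdot\frac{11}{13}>\frac32$, the bound on $G$ holds on this disc. Cauchy's estimates give the bounds on $R$ and $\partial_tR$.

Next, $\mathcal T_1$ is block lower triangular with three blocks. In the Euclidean and Frobenius norms, its diagonal blocks are self-adjoint with spectrum in $[0,1]$, and its other blocks have norm at most 2. The Duhamel expansion of $e^{s\mathcal T_1}$ about the diagonal stops at second order. Thus
$$|e^sR(s,1)|\le C(1+|s|)^2e^{\max(\operatorname{Re}s,0)}.$$
Cauchy's formula for $e^sR(s,1)=\sum_jr_j(1)s^j/j!$ gives
$$r_N(1)-R(N,1)=\frac{N!}{2\pi N^N}\int_{-\pi}^{\pi}e^{Ne^{\mathrm i\theta}-\mathrm iN\theta}\big(R(Ne^{\mathrm i\theta},1)-R(N,1)\big)\,d\theta .$$
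The prefactor is at most $C\sqrt Ne^{-N}$. For $|\theta|\le\pi/4$, the integrand has modulus at most $C|\theta|e^{N-cN\theta^2}$. Elsewhere it has modulus at most $CN^2e^{N/\sqrt2}$. The total is $O(N^{-1/2})$.

This holds for every $N\ge1$ and uses only (1), so $r_j(1)\le C$ for all $j$. Applying it to $(\sqrt\gamma g,\sqrt\gamma q)$ gives $r_j(\gamma)\le C$. ∎

**Proof of Lemma 5.2.** For $\operatorname{Re}x\ge0$, put $h=3/(x+2)$ and $F(x)=hR(Nh,h)$. Since $\cos\arg h=|h|\operatorname{Re}(1/h)\ge\frac23|h|$, Lemma 5.1 gives $|F|\le C$. Also $F(1)=R(N,1)$.

Let
$$T=24N/L,\qquad x_j=T(1+j/J),\qquad \Psi(x)=\prod_{j=1}^J\frac{x_j-x}{x_j+x}.$$
Integrate $2F(x)/((x^2-1)\Psi(x))$ around the right half-plane. Since $|\Psi|=1$ on the imaginary axis, the residue theorem yields
$$\Big|F(1)-\sum_ja_jF(x_j)\Big|\le C\Psi(1)\le Ce^{-J/T},\qquad a_j=\frac{-2\Psi(1)}{(x_j^2-1)\Psi'(x_j)} .$$
From $|\Psi'(x_j)|\ge(j-1)!\,(J-j)!/(2x_j(4J)^{J-1})$ we get $\sum_j|a_j|\le(8e)^J$.

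Set $h_j=3/(x_j+2)\le1/8$ and $t_j=Nh_j\in[L/24,L/8]$. It remains to express $R(t_j,h_j)$ through larger step sizes. Let $\Lambda_i$ be the Lagrange basis polynomials for the $6J$ nodes $\gamma_i=(1+i/(6J))/4$.

We have $|h_j-\gamma_i|\le1/2$. On the circle $|\gamma|=3/2$, we have $|\gamma-\gamma_i|\ge1$ and $|R(t_j,\gamma)|\le C$. Hermite's remainder formula and the equal spacing of the nodes give
$$\Big|R(t_j,h_j)-\sum_i\Lambda_i(h_j)R(t_j,\gamma_i)\Big|\le C2^{-6J},\qquad\sum_i|\Lambda_i(h_j)|\le(4e)^{6J}.$$
Take $c_{ij}=a_jh_j\Lambda_i(h_j)$. The claims follow from $(8e)^J2^{-6J}\le e^{-J}$ and $(8e)^J(4e)^{6J}\le e^{18J}$. ∎

## C. Concentration

We use two standard inequalities for a filtration with conditional expectations $\mathbb E_t$.

- Burkholder's inequality [20]: $\|\sum d_t\|_p\le(p-1)\|(\sum d_t^2)^{1/2}\|_p$ for martingale differences $d_t$ and $p\ge2$.
- The dual of Doob's maximal inequality: $\|\sum\mathbb E_ta_t\|_r\le r\|\sum a_t\|_r$ for arbitrary $a_t\ge0$ and $r\ge1$.

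Together they give, for arbitrary $\Delta_t\in L^p$,
$$\Big\|\sum_t(\mathbb E_t-\mathbb E_{t-1})\Delta_t\Big\|_p\le Cp^{3/2}\Big\|\Big(\sum_t\Delta_t^2\Big)^{1/2}\Big\|_p. \tag{3}$$
If $F$ is a function of the stream and $F-\Delta_t$ does not depend on subject $t$, the left side equals $\|F-\mathbb EF\|_p$.

**Proof of Lemma 5.3.** We prove $L^p$ bounds of the stated orders. Markov's inequality then gives the lemma. Note that $0\preceq Q_j\preceq W^\top W$.

*Step 1: operator norm.* For every vector $v$, we have $\|U_iv\|^2\le\|v\|^2-\gamma(g_i^\top v)^2$. Telescoping gives
$$\sum_{i\le t}\big(\gamma\,v^\top U_t\cdots U_{i+1}g_i\big)^2\le\|v\|^2. \tag{4}$$
Define $P^\circ$ like $P$, with $g_t$ in place of $q_t$. By (4), all rows of $P$ and $P^\circ$ have norm at most 1.

The training residuals $\xi=(I-P^\circ)y$ satisfy $(I+\Gamma)\xi=y$, where $\Gamma_{ti}=\gamma g_t^\top g_i\mathbf 1\{i<t\}$. This holds for every vector $y$. The symmetric part of $I+\Gamma$ is at least $I/2$, because Gram matrices are positive semidefinite and $\|g_t\|\le1$. Hence $\|I-P^\circ\|\le2$, so $\|P^\circ\|\le3$ and $\|\xi\|\le2\sqrt L$.

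Let $O_t$ and $O_t^\circ$ be the outer products of the $t$-th rows of $P$ and $P^\circ$. These rows are the images of $q_t$ and $g_t$ under the same matrix, which is determined by the past. By (1), $\mathbb E_{t-1}O_t\preceq\mathbb E_{t-1}O_t^\circ$. For $D_t=O_t/10-O_t^\circ/4$,
$$e^{D_t}\preceq I+D_t+D_t^2\preceq I+0.12\,O_t-0.125\,O_t^\circ .$$
Thus $\mathbb E_{t-1}e^{D_t}\preceq I$. Iterating the Golden–Thompson inequality gives $\mathbb E\operatorname{tr}\exp(\sum_tD_t)\le L$. Since $\|P^\circ\|\le3$,
$$\mathbb E\operatorname{tr}\exp(P^\top P/10)\le e^{9/4}L. \tag{5}$$
Consequently $\Lambda:=(1+\|P\|)^2\ge\|W\|^2$ satisfies $\|\Lambda\|_p\le Cp$.

*Step 2: Frobenius norm.* Let $F=\|W^\top W\|_F^2$. By (5) and the triangle inequality for the Schatten 4-norm, $\mathbb EF\le CL$.

Replace subject $t$ by an independent copy, obtaining $W'$ and $F'$. This changes one row, one column, and the factor $U_t$ in one block of $W$. So $W-W'$ has rank at most 4. Interlacing of singular values gives $|F-F'|\le4\max(\|W\|,\|W'\|)^4$. Applying (3) with $\Delta_t=F-F'$ yields $\|F-\mathbb EF\|_p\le Cp^{7/2}\sqrt L$.

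*Step 3: residuals.* The mean iterate is $m_t=\Sigma^+(I-(I-\gamma\Sigma)^t)b$. It is a $\mathrm{Bin}(t,\gamma)$ mixture of the mean iterates for step size 1. By A3, both $g^\top m_t$ and $q^\top m_t$ have $L^p$ norm at most $\kappa\sqrt p$.

Put $\bar\xi_i=y_i-g_i^\top m_{i-1}$. Since $p\ge\log L$, we have $\|\max_i|\bar\xi_i|\|_p\le C\sqrt p$. Moreover,
$$w_t-m_t=U_t(w_{t-1}-m_{t-1})+\gamma\big(g_t\bar\xi_t-\mathbb E[g_t\bar\xi_t]\big).$$
For fixed $\|v\|\le1$, the variable $v^\top(w_t-m_t)$ is therefore a sum of the form (3) for the *reversed* filtration, with
$$\Delta_i=\gamma\,\bar\xi_i\,v^\top U_t\cdots U_{i+1}g_i .$$
By (4), $\sum_i\Delta_i^2\le\max_i\bar\xi_i^2$. Hence $\|v^\top(w_t-m_t)\|_p\le Cp^2$.

Apply this conditionally on $v=g_{t+1}$ and on $v=q_{t+1}$. With $\zeta=W\mathbf 1$ and $M=\max_t\max(|\xi_t|,|\zeta_t|)$, we obtain $\|M\|_p\le Cp^2$.

*Step 4: cumulative loss.* Restrict all vectors and matrices to the first $j$ subjects. Deleting subject $t$ changes each later validation residual $\zeta_i$ to $\zeta_i+\xi_tP_{it}$. It therefore decreases $S_j$ by
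$$\Delta_t=\zeta_t^2-2\xi_t(P^\top\zeta)_t-\xi_t^2\|P_{\cdot t}\|^2 .$$
Using $\|\xi\|\le2\sqrt L$ and $\|\zeta\|\le\sqrt{\Lambda L}$, we get $(\sum_t\Delta_t^2)^{1/2}\le CM\Lambda\sqrt L$. Inequality (3) and Hölder's inequality give $\|S_j-s_j\|_p\le Cp^{9/2}\sqrt L$. ∎

**Proof of Lemma 5.4.** Let $\rho=n/(4BL)$. Draw vectors $\alpha_1,\dots,\alpha_B\in\mathbb R^L$ with independent entries, each equal to $1/\rho$ with probability $\rho$ and to 0 otherwise. Also draw $16B$ groups of $\lfloor n/(32B)\rfloor$ independent uniform positions. Mark these positions and the supports of the $\alpha_i$. By Chernoff's bound, the supports have total size above $n/2$ with probability at most $e^{-n/12}$.

For $S\subset\{1,\dots,B\}$ of size $B/2$, put $v_S=\frac2B\sum_{i\in S}Q\alpha_i$. Its entries at marked positions can be read. Let $\hat\mu_S$ be the median of its $16B$ group averages, and define
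$$\hat\mu(Q)=\min_{|S'|=3B/4}\ \max_{S\subset S',\,|S|=B/2}\hat\mu_S .$$
Condition on the $\alpha_i$. By Chebyshev's and Hoeffding's inequalities,
$$\big(\hat\mu_S-\mathbf 1^\top v_S/L\big)^2\le\frac{CB}{n}\cdot\frac{\|v_S\|^2}{L} \tag{6}$$
except with probability $e^{-2B}$. So (6) holds for all $S$ except with probability $e^{-B}$.

Let $E_i=Q(\alpha_i-\mathbf 1)$, which is centered with covariance at most $Q^2/\rho$. Let $\Pi_i$ be the projection onto the span of $\mathbf 1,E_1,\dots,E_{i-1}$. Call $i$ *good* if
$$\|E_i\|^2\le16\|Q\|_F^2/\rho\quad\text{and}\quad\|\Pi_iE_i\|^2\le16B\|Q\|^2/\rho .$$
Given the earlier vectors, $i$ is good with probability at least $7/8$. Hence at least $3B/4$ indices are good, except with probability $e^{-B/32}$.

The vectors $(I-\Pi_i)E_i$ are orthogonal to each other and to $\mathbf 1$. If $S$ contains only good indices, it follows that
$$\Big(\frac{\mathbf 1^\top v_S-\mathbf 1^\top Q\mathbf 1}{L}\Big)^2\le\frac{64B^2\|Q\|^2}{n},\qquad\frac{\|v_S\|^2}{L}\le C\Big(\|Q\|^2+\frac{\|Q\|_F^2}{n}+\frac{B^2\|Q\|^2}{n}\Big).$$
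By (6), every such $\hat\mu_S$ has the claimed accuracy. Some $S'$ contains only good indices, which bounds $\hat\mu(Q)$ from above. Every $S'$ contains $B/2$ good indices, which bounds it from below. ∎

## D. The Upper Bound and the Horizon

**Proof of Theorem 4.2.** We have $n\le L\le n^2$ and $n^{-1/20}\le\delta\le1$. By Lemma 5.1 and (2), $\mathcal E_k(N)\le C$. We may therefore assume that $n$ is large.

The arrangement in step 1 depends only on the marks. Hence the stream, including its unobserved outcomes, is i.i.d. and independent of the marks.

Take $p=\ell+2\log n+2\le Cn^{1/10}$. On the event of Lemma 5.3,
$$\|Q_j\|\le Cn^{1/10},\qquad\|Q_j\|_F^2\le CL,\qquad|S_j-s_j|\le Cn^{-1/20}L .$$
Also $B\le Cn^{1/10}$ and $B\le C\ell/\delta$. Apply Lemma 5.4 conditionally on the stream. Since $\ell L/n^2=\delta^{20}$, it gives
$$|\hat s_j-S_j|\le CL\big(\delta^{19/2}+n^{-3/10}\big)\le C\delta L .$$
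Step 2 forms at most $CK/\delta^2$ estimates, and each fails with probability at most $C\delta^3/K$. Between grid points, we use $r_j\le C$. Thus, with probability at least $1-C\delta$, we have $|\hat s_j(\gamma_i)-s_j(\gamma_i)|\le C\delta L$ for all candidates, all $i$ and all $j\le L$.

For $t\le L/8$ we have $t/\gamma_i\le L/2$, so the Poisson tail omitted from $\hat G$ is at most $Ce^{-cL}$. Hence $|\hat G-G|\le C\delta L$. By the derivative bound of Lemma 5.1, each difference quotient in step 3 is within $C(\omega+\delta/\omega)$ of $R(t_j,\gamma_i)$. Lemmas 5.1 and 5.2 and identity (2) now bound the error of every score by
$$C\Big(N^{-1/2}+e^{-JL/(24N)}+e^{18J}\big(e^{-19J}+\delta e^{19J}\big)\Big)\le C\delta^{L/(912N)} .$$
The regret is at most twice this quantity, plus $C\delta$ for the failure event.

If $N\ge\bar u$, then $L=\lfloor\bar u\rfloor$, and $L\log(n^2/(\ell L))\ge cH-N\log2$. This gives $Ce^{-cH/N}$. If $N<\bar u$, then $L=N$, and the bound is $C(\ell N/n^2)^c\le C(N/H)^c$.

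Finally, unbiasedness of $\tilde Y$ was used only in (2). For a biased pseudo-outcome, the bracket in (2) acquires a cross term of size at most $2\beta\sqrt{\mathcal E_k(N)}\le C\beta$. ∎

**Proof of Theorem 4.3.** Theorem 4.2 gives sufficiency. Together with Theorem 4.1, it also gives the two-sided bound.

For necessity, suppose that $N\ge\epsilon H$ for a fixed $\epsilon>0$. If $N\ge C_0\bar u$, then $\mathrm{Reg}\ge ce^{-C/\epsilon}$. Otherwise,
$$\bar u\log\Big(1+\frac{n^2}{\ell\bar u}\Big)\le H\le\frac{C_0\bar u}{\epsilon},$$
so $n^2/\ell\le e^{C_0/\epsilon}\bar u$. Also $\bar u\log2\le H\le N/\epsilon$. Hence $\ell N/n^2\ge\epsilon e^{-C_0/\epsilon}\log2$, and the first bound of Theorem 4.1 keeps the regret away from zero. ∎
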